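# Sharp bounds on the quality of Bayesian coresets

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian coreset replaces the $N$ log-likelihood terms of a posterior by $M$ reweighted ones. The general lower bounds of Campbell (2024) on the resulting Kullback–Leibler (KL) divergence require curvature conditions on the coreset, and are informative only when the divergence grows. The accompanying upper bounds involve quantities that must be analyzed model by model. This work gives lower bounds that hold for all weights, together with matching upper bounds, for smooth models of fixed dimension $d$ that need not be log-concave. For i.i.d. data satisfying density conditions, the bounds show that the best $M$-point coreset has error of exact order $N^{-\kappa}$, where $\kappa$ solves an explicit piecewise linear equation. The smallest size with bounded error is then $\lceil (d+1)/3\rceil$. Without density conditions, optimizing the weights of a random subsample gives bounded error if and only if $M\to\infty$, however slowly. In that case the error is $O_p(N^{1-k})$ for log-likelihoods with Taylor expansions of order $k$.

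## 1 Introduction

Evaluating a posterior density costs time proportional to the number of observations. Bayesian coresets [1–3] lower this cost by retaining a small weighted subset of the data. The basic theoretical question is how the error depends on the subset size $M$ and the dataset size $N$.

Early answers concerned special models. A random subsample of size of order $\log N$ can be reweighted to give the exact posterior in Gaussian location models and exponential families [4, 5], and to give vanishing KL divergence in strongly log-concave models [5]. Manousakas et al. [6] proved a lower bound for the Gaussian location model. Campbell [7] then developed a general theory that also covers multimodal, unidentifiable and heavy-tailed posteriors. Its lower bounds [7, Thms. 3.3, 3.5] contain unspecified $O_p(1)$ and $\Omega_p(1)$ terms, and require the coreset log-likelihood to be locally strongly concave. Its upper bounds [7, Thm. 5.3, Cor. 6.1] give bounded error at polylogarithmic size under subexponentiality and alignment conditions, whose verification for i.i.d. data is left open there. The two sides do not meet, so they determine neither the best error at a given size nor the smallest useful size.

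The main results of this article are a lower bound valid for all weights (Theorem 3.2) and a matching upper bound (Theorem 4.3). For i.i.d. data they have three consequences.

- Optimally rescaled importance-weighted coresets have error $\frac d2\log(N/M)+O_p(1)$ in the smaller of the two KL directions, and $\Theta_p(N/M)$ in the reverse direction (Corollary 5.1). The bound in [7] is $\Omega_p(\log(N/M))$ for both.
- Under density conditions, bounded error is attainable exactly when $3M\ge d+1$ (Theorem 5.2), and the optimal error has an explicit polynomial order in $N$ (Theorem 5.3).
- Subsample-optimize coresets succeed exactly when $M\to\infty$, with no subexponentiality or alignment hypothesis (Theorem 5.4). In both example models of [7], the optimal error then decays faster than every power of $N$.

Several ingredients come from earlier work. Splitting the Hellinger affinity over a ball and its complement is the device of [7], and union bounds over supports appear in [6, 7]. Polynomial surrogates for log-likelihoods are used in [8]. Second-order expansions are combined with random convex hulls in [5], and the convex hull argument also underlies Monte Carlo cubature [9]. The tail condition adapts that of Wald [10]. The second moment argument follows the pattern of random number partitioning [11], and its isotropic exponent $M/(d+1-M)$ also governs covering by flats spanned by random points [12]. All proofs are in Appendix A.

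**Notation.** $|\cdot|$ is the Euclidean norm, or the degree of a multi-index, and $x_+=\max\{x,0\}$. Positive constants $c,C$ may change from line to line. In Sections 3 and 4 they depend only on the parameters $d,k,b,r$. Limits are taken as $N\to\infty$ with $d$ fixed. A measure and its Lebesgue density share a symbol.

## 2 Background

Let $\pi_0$ be a probability measure on $\Theta\subseteq\mathbb R^d$, and let $\ell_1,\dots,\ell_N:\Theta\to\mathbb R$ be measurable potentials. For $w\in\mathbb R_+^N$, set
$$\ell_w=\sum_n w_n\ell_n,\qquad Z_w=\int e^{\ell_w}\,d\pi_0,\qquad d\pi_w=Z_w^{-1}e^{\ell_w}\,d\pi_0 .$$
An omitted subscript means $w=(1,\dots,1)$, and we assume $Z<\infty$. The size $\|w\|_0$ of a coreset is its number of nonzero weights. Following [7], write $\underline{\mathrm{KL}}(w)$ and $\overline{\mathrm{KL}}(w)$ for the minimum and maximum of $\mathrm{KL}(\pi\|\pi_w)$ and $\mathrm{KL}(\pi_w\|\pi)$. Both divergences are taken to be infinite if $Z_w=\infty$.

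We place the point of posterior concentration at the origin, subtract constants so that $\ell_n(0)=0$, and write $g_w=\nabla\ell_w(0)$.

Suppose the potentials depend on a parameter in an arbitrary space only through a map $\eta$ into $\mathbb R^d$. Then $d\pi_w/d\pi$ is a function of $\eta$, so pushing forward by $\eta$ preserves both divergences. All the results therefore apply to unidentifiable and multimodal models of the kind studied in [7].

## 3 Lower bounds for arbitrary weights

The bounds in this section are deterministic. They use only the behaviour of the model on a fixed ball.

**Assumption 3.1.** There are an integer $k\ge1$, constants $b\ge1$ and $r\in(0,1]$, and numbers $R_n\ge0$ such that the following hold on $U=\{|\theta|\le r\}\subseteq\Theta$.

1. $\pi_0$ has a density with values in $[1/b,b]$.
2. There are polynomials $T_n(\theta)=\sum_{1\le|\alpha|\le k}T_{n,\alpha}\theta^\alpha$ with $\sum_\alpha|T_{n,\alpha}|\le R_n$ and $|\ell_n(\theta)-T_n(\theta)|\le R_n|\theta|^{k+1}$.
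3. $\sum_nR_n\le bN$, $\ |g|\le b\sqrt N$, and $\ell(\theta)\le b-N|\theta|^2/b$.

Let $\Lambda=-\log\pi(U^c)$, $R_w=\sum_nw_nR_n$ and $S_w=1+R_w$, and define
$$\gamma_w=\max\Big\{\frac{|g_w|}{S_w},\frac1{\sqrt{S_w}}\Big\},\qquad \Delta_w=\sum_\alpha N^{-|\alpha|/2}\Big|\sum_n(w_n-1)T_{n,\alpha}\Big|,\qquad \rho_w=\frac{N+R_w}{N^{(k+1)/2}}.$$
The coreset posterior cannot concentrate at the origin on a scale finer than $\gamma_w$, because either its gradient moves mass away or its curvature is too small. The quantity $\Delta_w$ is the mismatch of Taylor coefficients at the posterior scale $N^{-1/2}$, and $\rho_w$ bounds the remainder at that scale.

**Theorem 3.2.** Under Assumption 3.1, every $w\in\mathbb R_+^N$ satisfies
$$\underline{\mathrm{KL}}(w)\ge\min\Big\{\Lambda,\ \frac d2\log(N\gamma_w^2)+c\min\{S_w,N\}\gamma_w^2\Big\}-C,\tag{1}$$
$$\mathrm{KL}(\pi_w\|\pi)\ge c\min\{\Lambda,\ N\gamma_w^2\}-C.\tag{2}$$
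If $\pi(U^c)\le1/2$, then also
$$\underline{\mathrm{KL}}(w)\ge c\min\big\{1,\ (\Delta_w-C\rho_w)_+^2\big\}.\tag{3}$$

Unlike [7, Thms. 3.3, 3.5], this theorem places no condition on the Hessian or gradient of $\ell_w$, and it identifies the leading constant $d/2$. Its proof also yields that constant under the original hypotheses of [7, Thm. 3.5] (Remark A.1). Inequality (2) replaces the logarithm by its argument in the reverse direction, and (3) remains informative when the error tends to zero.

Since $|g_w|\le R_w$, considering $R_w\ge1$ and $R_w<1$ separately gives
$$\gamma_w\ge\frac{|g_w|}{2R_w}\quad\text{if }R_w>0,\qquad \gamma_w=1\quad\text{if }R_w=0.\tag{4}$$
This lower bound does not change when $w$ is multiplied by a positive scalar.

## 4 Matching upper bounds

An upper bound must rule out coreset mass far from the origin. Fix a measurable function $\psi$ with $\psi(\theta)=|\theta|^2$ on $U$ and $\psi\ge1$ on $U^c$.

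**Definition 4.1.** Weights $w$ are *$s$-confined* if
$$R_w\le bs,\qquad |g_w|\le b\sqrt s,\qquad \ell_w\le b-s\psi/b\ \text{ on }\Theta.$$

**Assumption 4.2.** Assumption 3.1 holds, the full-data weights are $N$-confined, and $\int_{U^c}|\ell_n|e^{-\psi}d\pi_0\le R_n$ for every $n$.

The choice $\psi=1$ on $U^c$ is allowed, so the potentials need be neither concave nor coercive. All these conditions remain true if $b$ is increased.

**Theorem 4.3.** Suppose Assumption 4.2 holds and $w$ is $s$-confined, where $b\le s\le N$. Then
$$\Big|\underline{\mathrm{KL}}(w)-\frac d2\log\frac Ns\Big|\le C,\qquad c\frac Ns-C\le\mathrm{KL}(\pi_w\|\pi)\le\overline{\mathrm{KL}}(w)\le C\frac Ns.\tag{5}$$
If $s=N$, then
$$c\Delta_w^2-CN^{1-k}\le\underline{\mathrm{KL}}(w)\le\overline{\mathrm{KL}}(w)\le C\Delta_w^2+CN^{1-k}.\tag{6}$$

Confinement is not a hypothesis in any application below. It is proved for the weights that are constructed.

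## 5 Applications

Let $X,X_1,X_2,\dots$ be i.i.d. and let $\ell_n=\ell(X_n,\cdot)$. Throughout this section we assume the following, for an integer $k\ge2$ and a function $R>0$ with $\mathbb ER(X)<\infty$.

- **(B1)** Near the origin, $\pi_0$ has a density bounded away from $0$ and $\infty$.
- **(B2)** On a fixed neighbourhood of the origin, $|\ell(x,\theta)-T(x,\theta)|\le R(x)|\theta|^{k+1}$, where $T(x,\theta)=\sum_{1\le|\alpha|\le k}T_\alpha(x)\theta^\alpha$ and $\sum_\alpha|T_\alpha|\le R$. The score $G(X)=\nabla\ell(X,0)$ has mean zero and finite nonsingular covariance. The quadratic part of $\mathbb ET(X,\cdot)$ is negative definite.
- **(B3)** For every small $r>0$ there are a function $\psi\ge1$ on $\{|\theta|>r\}$ and finitely many integrable functions $u_j$ with $\mathbb Eu_j(X)<0$, with the following properties. Each $\theta$ with $|\theta|>r$ has an index $j$ such that $\ell(x,\theta)\le\psi(\theta)u_j(x)$ for all $x$. Also, $\int_{|\theta|>r}|\ell(x,\theta)|e^{-\psi}d\pi_0\le R(x)$.

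Conditions (A1–4) of [7] imply (B1), and (B2) with $k=2$. Condition (B3) is a Wald-type consistency condition, used in place of the posterior concentration hypothesis (A5) of [7]. We fix a sufficiently small $r$ and the corresponding $\psi$, extended by $|\theta|^2$ on $U$. Examples are given in Section 5.4.

The two sampling methods draw indices $I_1,\dots,I_M$ independently given the data, with probabilities $p_n$ that may depend on the data. As in [7], we assume $0<c_1\le Np_n\le C_1<\infty$.

### 5.1 Exact error of importance-weighted coresets

**Corollary 5.1.** Let $w_n=(Mp_n)^{-1}\sum_m\mathbf 1[I_m=n]$, where $M\to\infty$ and $M=o(N)$. Then $\underline{\mathrm{KL}}(w)=\Omega_p(N/M)$, and
$$\inf_{t\ge0}\underline{\mathrm{KL}}(tw)=\frac d2\log\frac NM+O_p(1),\qquad \inf_{t\ge0}\mathrm{KL}(\pi_{tw}\|\pi)=\Theta_p\Big(\frac NM\Big).$$

The first assertion is the conclusion of [7, Cor. 4.1], and the other two sharpen [7, Cor. 4.2]. The reverse divergence is the objective minimized by the rescaling method of [7, Alg. 2]. Its optimal value is thus exponentially larger than the earlier lower bound.

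### 5.2 Exact error of the best coreset

For fixed $M$, define
$$\underline{\mathrm{OPT}}_M=\inf_{\|w\|_0\le M}\underline{\mathrm{KL}}(w),\qquad \overline{\mathrm{OPT}}_M=\inf_{\|w\|_0\le M}\overline{\mathrm{KL}}(w).$$
Call a set $\mathcal X_0$ of observations *regular* if $R$ is bounded on it and, for some $c_0>0$,
$$\ell(x,\theta)\le G(x)\cdot\theta\,\mathbf 1_U(\theta)-c_0\psi(\theta)\qquad(x\in\mathcal X_0,\ \theta\in\Theta).$$
Let $\tilde R(x)=\|G(x)\|_1+\sup_{\theta\in U\setminus\{0\}}|\ell(x,\theta)-G(x)\cdot\theta|/|\theta|^2$. Note that $\tilde R\le2R$. Two conditions on the score determine the minimum size.

- **(C1)** $\mathbb P\big(\mathrm{dist}(G(X),L)\le t\tilde R(X)\big)\le Ct^{d-\dim L}$ for all $t>0$ and all linear subspaces $L\subseteq\mathbb R^d$.
- **(C2)** For some regular $\mathcal X_0$, the measure $\mathbb P(X\in\mathcal X_0,\ G(X)\in\cdot)$ is at least a positive multiple of Lebesgue measure near $0$.

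**Theorem 5.2.** Assume (C1–2). If $3M\ge d+1$, then $\overline{\mathrm{OPT}}_M=O_p(1)$. If $3M\le d$, then with $\beta=\frac{d+1-3M}{d+1-M}$,
$$\underline{\mathrm{OPT}}_M=\frac{d\beta}2\log N+O_p(1),\qquad \overline{\mathrm{OPT}}_M=\Theta_p(N^\beta).$$

For $d\ge2$ this threshold is below the size $d$ required in [7, Cor. 4.3]. The two results do not conflict. Hypothesis (A8) of [7] asks, for every $M<d$, that the distance from $0$ to the affine hull of $M$ scores have a finite negative moment of order greater than $2M$. Under (C2), that distance is at most $t$ with probability at least $ct^{d+1-M}$ for small $t$, by (15) below. So the moment is infinite whenever $3M\ge d+1$, and (A8) fails.

Above the threshold, higher derivatives matter. Let $Y^0$ be minus the coefficient of $\theta_1^2$ in $T$, and let $(Y^1,\dots,Y^d)=G$. These random variables are linearly independent, because $\mathbb EY^0>0$ and $G$ is centred and nondegenerate. Go through the remaining coefficients $T_\alpha(X)$ in order of degree, and append each one that is not almost surely a fixed linear combination of those already chosen. This gives a vector $Y=(Y^0,\dots,Y^q)$ whose entries have degrees
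$$a_0=2,\qquad 1=a_1=\dots=a_d<a_{d+1}\le\dots\le a_q\le k.$$
The case $q=d$ is allowed. Let $\mathcal A$ be the affine hull of the support of $Y$, and let $\tau$ be an independent uniform variable on $[1,2]$.

- **(D1)** $\tau Y(X)/R(X)$ has a bounded density on $\mathbb R^{q+1}$.
- **(D2)** $\mathbb E|Y|^2<\infty$. For some regular $\mathcal X_0$, the measure $\mathbb P(X\in\mathcal X_0,\ Y(X)\in\cdot)$ is at least a positive multiple of Lebesgue measure on $\mathcal A$ near $\mathbb EY$.

**Theorem 5.3.** Assume (D1–2), let $1\le M\le q$, and let $\kappa$ be the unique solution of
$$\sum_{i=M}^q(\kappa+2-a_i)_+=2M.\tag{7}$$
If $\kappa<k-1$, then
$$\overline{\mathrm{OPT}}_M=\Theta_p(N^{-\kappa}).$$
If in addition $\kappa\ge0$, which is equivalent to $3M\ge d+1$, then $\underline{\mathrm{OPT}}_M=\Theta_p(N^{-\kappa})$ as well.

Equation (7) has a counting interpretation. Error $N^{-\kappa}$ requires matching the sample mean of $Y^i$ to precision $N^{-(\kappa+2-a_i)/2}$. The $M$ weights match coordinates $0,\dots,M-1$ exactly. The other coordinates must be matched by the choice among about $N^M$ supports.

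Increasing $k$ cannot increase $\kappa$. The restriction $\kappa<k-1$ is therefore harmless when the assumptions hold for every $k$. Two cases illustrate the formula.

- In the Gaussian location model, $q=d$ and $\kappa=(3M-d-1)/(d+1-M)$ for all $M\le d$. Thus $d$ points give error of order $N^{1-2d}$.
- If $d=1$ and all Taylor coefficients are linearly independent, then $(a_1,a_2,\dots)=(1,3,4,5,\dots)$. Sizes $M=1,2,3,4$ give $\kappa=1,\frac{10}3,5,\frac{13}2$.

### 5.3 Minimum size for subsample-optimize coresets

Subsample-optimize methods [4, 5, 13] minimize a divergence over weights supported on $\{I_1,\dots,I_M\}$. Let $\underline V$ and $\overline V$ be the infima of $\underline{\mathrm{KL}}$ and $\overline{\mathrm{KL}}$ over these weights. The optimal value in either KL direction lies between them. The next result needs only (B1–3).

**Theorem 5.4.** There are constants $c_2,C_2>0$ such that, for any sequence $M=M(N)\ge1$:

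1. on events of probability at least $1-C_2e^{-c_2M}-o(1)$, we have $\overline V=O_p(N^{1-k})$;
2. on events of probability at least $e^{-C_2M}-o(1)$, we have $\underline V\ge\frac d2\log N-O_p(1)$.

Consequently $\overline V=O_p(1)$ if and only if $M\to\infty$, and in that case $\overline V=O_p(N^{1-k})$.

For comparison, [7, Cor. 6.1] takes $M\ge\log N$ and assumes subexponentiality and alignment. Naik et al. [5, Thm. 4.2] take $M\gtrsim d\log N$ under strong concavity, and report error of order $N^{-1/2}$ from a second-order expansion. The same order of expansion gives $N^{-1}$ here.

### 5.4 Models covered by the theory

**Proposition 5.5.** Suppose the prior satisfies (B1) and the data come from the model at $\theta=0$. Each of the following satisfies (B2–3) for every $k\ge2$.

1. The Cauchy location model on $\mathbb R^d$, provided $\int\log(1+|\theta|)\,d\pi_0<\infty$. It also satisfies (C1–2).
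2. Logistic regression with bounded covariates that have a density. Here the smallest size with bounded error is $d+1$.
3. Curved exponential families $\ell(x,\theta)=x\cdot\phi(\theta)-K(\phi(\theta))$ meeting the conditions below. These also satisfy (D1–2) for every $k\geq 2$.
   - The statistic $X\in\mathbb R^m$ has mean zero. Its density is bounded below near $0$ and bounded above by $C(1+|x|)^{-m-1}$.
   - Its cumulant generating function $K$ is finite near $0$ and on $\phi(\Theta)$.
   - The map $\phi$ is smooth near $0$, $\phi(0)=0$, $\phi'(0)$ is injective, and $\inf_{|\theta|>r}|\phi(\theta)|>0$ for all $r>0$.

After pushforward, parts 1 and 2 contain the two examples of [7]. Part 3 includes Gaussian location models and nonlinear inverse problems $X\sim\mathcal N(\phi(\theta),I)$. Part 2 shows that the threshold in Theorem 5.2 does not follow from (B1–3) alone.

## 6 Conclusions

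This article established matching lower and upper bounds on the KL divergence of Bayesian coresets in smooth models. They give the minimum size and exact error rate of optimal coresets under density conditions, and the minimum size of subsample-optimize coresets without such conditions.

The upper bounds use smoothness and a tail condition, so they do not subsume the abstract inequality of [7, Thm. 5.3]. Constants depend on the dimension, and Theorems 5.2 and 5.3 do not supply an efficient search over supports. Exact exponents remain open when (D1) fails, as it does at high orders for the scalar Cauchy model.

## Appendix A: Proofs

**Proof of Theorem 3.2.** We may assume $Z_w<\infty$. Write $S=S_w$ and $\gamma=\gamma_w$, and note that $\gamma\le1$. Assumption 3.1 gives
$$|\ell_w(\theta)-g_w\cdot\theta|\le2R_w|\theta|^2\qquad(\theta\in U).\tag{8}$$
In particular $\ell\ge-3b$ on $\{|\theta|\le r/\sqrt N\}$, so $Z\ge cN^{-d/2}$. Hence, for $\theta\in U$ and $0<t\le r$,
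$$\pi(\theta)\le CN^{d/2}e^{-N|\theta|^2/b},\qquad \pi(|\theta|>t)\le Ce^{-cNt^2}+e^{-\Lambda}.\tag{9}$$
Jensen's inequality, applied in either direction, gives
$$\underline{\mathrm{KL}}(w)\ge-2\log\int\sqrt{d\pi\,d\pi_w}\ \ge\ \int\big(\sqrt{d\pi}-\sqrt{d\pi_w}\big)^2.\tag{10}$$

We first bound the density of $\pi_w$. Let $\delta=r/68$, choose a unit vector $v$ with $g_w\cdot v=|g_w|$, and set
$$B=\{|\theta|\le\delta\gamma\},\qquad B'=B+3\delta\gamma v.$$
Both balls lie in $U$. By (8),
$$\sup_B\ell_w-\inf_{B'}\ell_w\le-\delta\gamma|g_w|+34\delta^2S\gamma^2\le1-\delta S\gamma^2/2.$$
The last inequality holds in each of the two cases $|g_w|=S\gamma$ and $S\gamma^2=1$. Bounding $Z_w$ below by the integral over $B'$ gives
$$\pi_w(\theta)\le C\gamma^{-d}e^{-cS\gamma^2}\qquad(\theta\in B).\tag{11}$$

By (9), $\int_U\sqrt{\pi(\theta)}\,d\theta\le CN^{-d/4}$. Use (11) on $B$ and Cauchy–Schwarz on $B^c$ to obtain
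$$\int\sqrt{d\pi\,d\pi_w}\le C(N\gamma^2)^{-d/4}e^{-cS\gamma^2}+Ce^{-cN\gamma^2}+e^{-\Lambda/2}.$$
Since $e^{-cx}\le Cx^{-d/4}e^{-cx/2}$ for $x>0$, inequality (1) follows from (10).

By (11) there is a ball $B_0=\{|\theta|\le c\gamma\}\subseteq B$ with $\pi_w(B_0)\le1/2$. Data processing for the partition $\{B_0,B_0^c\}$ gives
$$\mathrm{KL}(\pi_w\|\pi)\ge-\tfrac12\log\pi(B_0^c)-\log2.$$
Together with (9), this proves (2).

For (3), put $y=\sqrt N\theta$ and $P(y)=\sum_n(w_n-1)T_n(y/\sqrt N)$. The coefficients of $P$ have $\ell_1$ norm $\Delta_w$, and
$$|\ell_w(\theta)-\ell(\theta)-P(y)|\le b\rho_w|y|^{k+1}\qquad(\theta\in U).\tag{12}$$
If $\pi(U^c)\le1/2$, then $Z\le2\int_Ue^\ell d\pi_0\le CN^{-d/2}$. So $\pi(\theta)\ge cN^{d/2}$ when $|y|\le r$. Let $h^2=\underline{\mathrm{KL}}(w)$ and $f=\log(d\pi_w/d\pi)$. By (10),
$$\int_{|y|\le r}\big(e^{f(y/\sqrt N)/2}-1\big)^2dy\le Ch^2.$$
If $h$ is below a small constant, Markov's inequality gives $|f|\le Ch$ on a subset of this ball with at least half its volume. On that subset, (12) gives
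$$|P+\log(Z/Z_w)|\le C(h+\rho_w).$$

A polynomial of degree at most $k$ that is bounded by $t$ on half of a fixed ball has coefficient norm at most $Ct$. This is a standard Remez-type fact. If it failed, there would be polynomials of unit coefficient norm that are $o(1)$ on half of the ball, and a subsequential limit would be a nonzero polynomial vanishing on a set of positive measure. Hence $\Delta_w\le C(h+\rho_w)$ whenever $h\le c$, which proves (3). ∎

**Remark A.1.** Assume instead the hypotheses of [7, Thm. 3.5]. Let $B_N$ be the shrinking neighbourhood used there, and let $\bar w=\sum_nw_n$. With probability tending to one, $\ell_w\le g_w\cdot\theta$ on $B_N$ and $\ell_w\ge g_w\cdot\theta-C\bar w|\theta|^2$ everywhere. The proof of (11) therefore works on $B\cap B_N$, with $S=C(1+\bar w+|g_w|)$. The density bound in (9) holds on $B_N$ with $O_p(1)$ constants. Splitting the affinity over $B\cap B_N$ and its complement gives
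$$\underline{\mathrm{KL}}(w)\ge\min\Big\{-\log\pi(B_N^c),\ \tfrac d2\log\big(N\min\{|g_w/\bar w|^2,1\}\big)\Big\}-O_p(1).$$

**Proof of Theorem 4.3.** By (8), $\ell_w\ge-3b$ on $\{|\theta|\le r/\sqrt s\}$. Together with confinement, this gives
$$cs^{-d/2}\le Z_w\le Cs^{-d/2}.$$
Let $d\mu_s=s^{d/2}e^{-s\psi/b}d\pi_0$, so that $\pi_w\le C\mu_s$ and $\pi\le C\mu_N$. On $U^c$ we have $e^{-s\psi/b}\le e^{1-s/b}e^{-\psi}$, because $s\ge b$. Therefore, for $0\le j\le2k+2$,
$$\int_U(\sqrt s|\theta|)^jd\mu_s\le C,\qquad \int_{U^c}|\ell_n|\,d\mu_s\le CR_ne^{-cs}.\tag{13}$$
Combining (8) and (13) gives $\int|\ell_w|\,d\pi\le C$ and $\int|\ell|\,d\pi_w\le CN/s$. Since $\ell\le b$ and $\ell_w\le b$,
$$\mathrm{KL}(\pi\|\pi_w)=\int(\ell-\ell_w)\,d\pi+\log\frac{Z_w}Z\le\frac d2\log\frac Ns+C,$$
$$\mathrm{KL}(\pi_w\|\pi)=\int(\ell_w-\ell)\,d\pi_w+\log\frac Z{Z_w}\le C\frac Ns.$$
Also $\pi(U^c)\le CN^{d/2}e^{-N/b}$, so $\Lambda\ge cN-C$. Since $\gamma_w^2\ge c/s$, the lower bounds in (5) follow from (1) and (2).

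Now let $s=N$. Then $\Delta_w\le C$ and $\rho_w^2\le CN^{1-k}$. The lower bound in (6) follows from (3) for $N\ge C$. For smaller $N$ it is trivial after enlarging $C$.

For the upper bound, put $f=\ell_w-\ell$. The sum of the two divergences equals
$$\int f\,d\pi_w-\int f\,d\pi=\frac1{Z_w}\int f(e^{\ell_w}-e^\ell)\,d\pi_0+\frac{Z-Z_w}{Z_w}\int f\,d\pi.$$
Because $|e^{\ell_w}-e^\ell|\le\min\{1,|f|\}\,e^{b-N\psi/b}$, this is at most
$$C\int_Uf^2d\mu_N+C\int_{U^c}|f|\,d\mu_N+C\Big(\int|f|\,d\mu_N\Big)^2.$$
By (12), $|f|\le C(\Delta_w+\rho_w)(1+\sqrt N|\theta|)^{k+1}$ on $U$. Now (13) bounds the display by $C(\Delta_w^2+\rho_w^2+e^{-cN})$, which proves (6). ∎

The applications use four lemmas. Let $F=\big((T_\alpha)_\alpha,R,(u_j)_j\big)$, an integrable vector of fixed dimension. We write $F_n=F(X_n)$, and similarly for other functions of the data.

**Lemma A.2.** If $r$ is small enough, there is $\epsilon_0>0$ with the following property. Let $A\ge1$ and $|g_w|\le A\sqrt s$. Then $w$ is $s$-confined, with $b$ depending only on $A$ and the model, in each of these cases:

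1. $|s^{-1}\sum_nw_nF_n-\mathbb EF|\le\epsilon_0$;
2. $w$ is supported on observations in a fixed regular set, and $s/A\le\sum_nw_n\le As$.

*Proof.* Choose $\lambda>0$ so that the quadratic part of $\mathbb ET$ is at most $-4\lambda|\theta|^2$, and take $r\le\lambda/(4\mathbb ER)$. In case 1, for small $\epsilon_0$, we have $R_w\le2s\mathbb ER$, the quadratic part of $\sum_nw_nT_n$ is at most $-3\lambda s|\theta|^2$, and $\sum_nw_nu_j(X_n)\le s\mathbb Eu_j/2$ for every $j$. On $U$,
$$\ell_w\le A\sqrt s|\theta|-3\lambda s|\theta|^2+2R_w|\theta|^3\le A^2/(4\lambda)-\lambda s|\theta|^2.$$
On $U^c$, (B3) gives $\ell_w\le-cs\psi$.

In case 2, boundedness of $R$ gives $R_w\le CAs$. Sum the inequality defining regularity with weights $w$, and absorb the linear term in the same way. ∎

By the law of large numbers and Chebyshev's inequality, case 1 applies to the full data. Thus for each $\varepsilon>0$ there is a deterministic $b$ such that Assumption 4.2 holds with probability at least $1-\varepsilon$ for all large $N$. The arguments below work on this event, where $\Lambda\ge cN-C$. Constants may depend on $b$ and on the model.

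**Lemma A.3.** Let $V\in\mathbb R^m$ be random with $|V|\le1$, and suppose $\tau V$ has a bounded density. Let $L$ be a linear subspace of dimension at most $j<m$, and let $Q=\prod_i[-\epsilon_i,\epsilon_i]$. Then $\mathbb P(V\in L+Q)$ is at most $C$ times the product of the $m-j$ largest $\epsilon_i$. The constant does not depend on $L$ or $Q$.

*Proof.* Enlarge $L$ to dimension $j$, and let $\Pi$ be the orthogonal projection onto $L^\perp$. On the event in question, $\tau V$ lies in the product of a ball of radius $2$ in $L$ with $2\Pi Q$. The zonotope $\Pi Q$ has volume
$$2^{m-j}\sum_{|\mathcal J|=m-j}\big|\det(\Pi e_i)_{i\in\mathcal J}\big|\prod_{i\in\mathcal J}\epsilon_i,$$
and each determinant is at most $1$ in absolute value. ∎

**Lemma A.4.** Let $\xi$ map a set $\mathcal X_1$ of observations into $\mathbb R^q$. Suppose $\mathbb P(X\in\mathcal X_1,\ \xi(X)\in\cdot)$ is at least a positive multiple of Lebesgue measure near a point $\zeta_0$. Let $1\le M\le q$, let $\epsilon_M,\dots,\epsilon_q\in(0,1]$, and put $\sigma=\prod_{i=M}^q\epsilon_i$. For each fixed $\zeta$ near $\zeta_0$, with probability at least
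$$1-C/n-C/(n^M\sigma),\tag{14}$$
some convex combination of $M$ of the points $\{\xi(X_j):j\le n,\ X_j\in\mathcal X_1\}$ equals $\zeta$ in the coordinates $i<M$ and is within $\epsilon_i$ of $\zeta$ in the coordinates $i\ge M$. The constant does not depend on $\zeta$, $n$ or the $\epsilon_i$.

*Proof.* By rejection sampling, mark observations in $\mathcal X_1$ independently so that marking has a fixed positive probability, and marked values of $\xi$ are uniform on $\zeta+[-h,h]^q$ for a fixed $h\le1$. Rescale this cube to $[-1,1]^q$. It suffices to meet the tolerances after rescaling.

For an $M$-set $\mathcal I\subseteq\{1,\dots,n\}$, let $E_{\mathcal I}$ be the event that:

- all points of $\mathcal I$ are marked;
- their first $M-1$ coordinates form a simplex in which the origin has barycentric coordinates $v_j\ge1/(2M)$ (for $M=1$, set $v_j=1$);
- $|\sum_{j\in\mathcal I}v_j\xi_j^i|\le\epsilon_i$ for all $i\ge M$.

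The first two requirements have a fixed positive probability. Given the marks and the first $M-1$ coordinates, the sums in the third are independent and have symmetric unimodal densities on $[-1,1]$. Each therefore meets its tolerance with probability at least $\epsilon_i$, and
$$\mathbb P(E_{\mathcal I})\ge c\sigma.\tag{15}$$

For $\mathcal J\ne\mathcal I$, pick $j\in\mathcal J\setminus\mathcal I$ and condition on everything except the coordinates $i\ge M$ of $\xi_j$. For $E_{\mathcal J}$ to occur, each of these must fall in an interval of length at most $4M\epsilon_i$. Hence $\mathbb P(E_{\mathcal I}\cap E_{\mathcal J})\le C\sigma\,\mathbb P(E_{\mathcal I})$.

Disjoint sets give independent events, and each set meets at most $Cn^{M-1}$ others. So $W=\sum_{\mathcal I}\mathbf 1_{E_{\mathcal I}}$ satisfies
$$\mathbb EW\ge cn^M\sigma,\qquad \operatorname{Var}W\le(1+Cn^{M-1}\sigma)\,\mathbb EW$$
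for $n\ge M$. Chebyshev's inequality gives (14). ∎

**Lemma A.5.** Let $V$ be an integrable random vector, and let $\mathcal H$ be the affine hull of its support. There are finitely many sets $B_l\subseteq\mathcal H$ with $\mathbb P(V\in B_l)>0$, and a neighbourhood of $\mathbb EV$ in $\mathcal H$ that lies in the convex hull of any set meeting every $B_l$.

*Proof.* The mean lies in the relative interior of the convex hull of the support. Otherwise, an affine function that is nonconstant on $\mathcal H$ would be nonnegative on the support and have mean zero, so it would vanish on the support.

Hence finitely many support points have a convex hull containing a relative ball of radius $2\delta$ about $\mathbb EV$. Let the $B_l$ be the relative balls of radius $\delta$ about these points. Moving each point within its ball changes the support function of the hull by at most $\delta$ in each unit direction. The new hull therefore contains the relative ball of radius $\delta$ about $\mathbb EV$. ∎

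**Proof of Corollary 5.1.** We first show that $N^{-1}\sum_nw_nF_n\to\mathbb EF$ in probability. Truncate $F$ at level $t$. The bounded part contributes conditional variance at most $Ct^2/M$. Since $\mathbb E[w_n\mid\text{data}]=1$, the remainder has mean norm at most $\mathbb E|F|\mathbf 1[|F|>t]$, which is small for large $t$. The claim now follows from the law of large numbers. In particular $R_w=\Theta_p(N)$.

Given the data, $g_w/N$ is the average of the i.i.d. vectors $G_{I_m}/(Np_{I_m})$. Their mean is $g/N=o_p(M^{-1/2})$. By the bounds on $Np_n$ and the strong law, almost surely their covariances are eventually bounded above and below, and their squared norms are uniformly integrable. The Lindeberg theorem gives $|g_w|/N=\Theta_p(M^{-1/2})$.

By (4), $\inf_t\gamma_{tw}=\Omega_p(M^{-1/2})$, so (1) and (2) give all three lower bounds. By Lemma A.2, the weights $(M/N)w$ are $M$-confined with $b=O_p(1)$, and (5) gives the upper bounds. ∎

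**Proof of Theorem 5.2.** Since $\lceil(d+1)/3\rceil\le d$ and the optimal errors decrease with $M$, we may assume $M\le d$. Put $\epsilon=N^{-M/(d+1-M)}$, so that $N\epsilon^2=N^\beta$.

For the lower bounds, apply Theorem 3.2 with $k=1$ and $\tilde R_n$ in place of $R_n$. By (C1), $\tilde R_n>0$ almost surely. For $w\ne0$, the vector $g_w/\tilde R_w$ is a convex combination of $M$ of the vectors $G_n/\tilde R_n$. If its norm is at most $t$, then the vector with the largest coefficient lies within $Mt$ of the span of the other $M-1$.

By independence, (C1) and a union bound, this happens for some $w$ with probability at most $CN^Mt^{d+1-M}$. Thus (4) gives $\inf_{\|w\|_0\le M}\gamma_w=\Omega_p(\epsilon)$. Inequalities (1) and (2) now give both lower bounds.

For the upper bounds, apply Lemma A.4 with $n=N$, $\xi=G$ on $\mathcal X_0$, $\zeta=0$, and all tolerances equal to $A\epsilon$. With probability at least $1-C/A-o(1)$, there are convex weights $v$ on $M$ observations in $\mathcal X_0$ with $|g_v|\le\sqrt dA\epsilon$.

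Let $s=\min\{N,\epsilon^{-2}\}$ and $w=sv$. Then $|g_w|\le\sqrt dA\sqrt s$, so $w$ is $s$-confined by Lemma A.2. Now apply (5), noting that $N/s=N^\beta$ if $3M\le d$ and $N/s=1$ otherwise. Since $A$ is arbitrary, the result follows. ∎

**Proof of Theorem 5.3.** *Reductions.* Project onto the coordinates $1,\dots,d$. Lemma A.3 and $\tilde R\le2R$ show that (D1) implies (C1). The projection maps $\mathcal A$ onto $\mathbb R^d$, so (D2) implies (C2).

At $\kappa=0$, the left side of (7) equals $(d+1-M)_+$. Thus $\kappa<0$ exactly when $3M\le d$. In that case $\kappa=-\beta$, and Theorem 5.2 applies.

Assume from now on that $\kappa\ge0$. Discard all Taylor coefficients of degree greater than $\kappa+2$, and replace $R$ by $2R$. This preserves (7) and all the assumptions, since the density conditions pass to coordinate projections. It also preserves $M\le q$, because (7) forces $a_M<\kappa+2$. So we may take $k=\lfloor\kappa\rfloor+2$. Set $\epsilon_i=N^{(a_i-2-\kappa)/2}$ for $0\le i\le q$. Then
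$$\epsilon_1\le\dots\le\epsilon_q\le1,\qquad \epsilon_M\to0,\qquad \prod_{i=M}^q\epsilon_i=N^{-M}.\tag{16}$$

Let $D=\sum_n(w_n-1)Y_n$. Each Taylor coefficient is almost surely a fixed linear combination of coordinates of $Y$ of no greater degree. Therefore
$$\max_iN^{-a_i/2}|D^i|\le\Delta_w\le C\max_iN^{-a_i/2}|D^i|.\tag{17}$$

*Lower bound.* For an $M$-set $\mathcal I$, let $\Sigma_{\mathcal I}=\sum_{n\notin\mathcal I}Y_n$. The moment assumptions give $\max_nR_n=o_p(N)$ and $\max_n|G_n|=o_p(\sqrt N)$. So, on an event of arbitrarily high probability, Assumption 4.2 holds and, uniformly in $\mathcal I$,
$$\sum_{n\in\mathcal I}R_n=o(N),\qquad \Sigma_{\mathcal I}^0\ge cN,\qquad |\Sigma_{\mathcal I}|\le CN,\qquad |\Sigma_{\mathcal I}^i|\le C\sqrt N\quad(1\le i\le d).\tag{18}$$

Suppose that on this event some $w$ supported in $\mathcal I$ has $\underline{\mathrm{KL}}(w)\le\delta^2N^{-\kappa}$, where $\delta>0$ is small. The constants below do not depend on $\delta$. Since $\gamma_w^2\ge1/S_w$, inequality (1) forces $R_w\ge cN$ for large $N$. Then $\rho_w\le CN^{-(k+1)/2}R_w$. Because $k-1>\kappa$, inequality (3) gives, for large $N$,
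$$\Delta_w\le C\delta N^{-1-\kappa/2}R_w.$$
By (17), $|D^i|\le C\delta\epsilon_iR_w$ for $0\le i\le q$. No upper bound on the weights has been used.

Eliminate coordinate $0$ by setting
$$\tilde D=D-(D^0/\Sigma^0_{\mathcal I})\,\Sigma_{\mathcal I}.$$
We have $\epsilon_i=\epsilon_0N^{-1/2}$ for $1\le i\le d$, and $\epsilon_i\ge\epsilon_0$ for $i>d$. So (18) gives $\tilde D^0=0$ and $|\tilde D^i|\le C\delta\epsilon_iR_w$ for $i\ge1$.

By (18) and $R_w\ge cN$, some $j\in\mathcal I$ has $(w_j-1)R_j\ge R_w/(2M)$. Since $D=\sum_{n\in\mathcal I}(w_n-1)Y_n-\Sigma_{\mathcal I}$, it follows that
$$\frac{Y_j}{R_j}\in\operatorname{span}\big(\Sigma_{\mathcal I},\ Y_n:n\in\mathcal I\setminus\{j\}\big)+\{0\}\times\prod_{i=1}^q[-C\delta\epsilon_i,\,C\delta\epsilon_i].\tag{19}$$

The span has dimension at most $M$ and is independent of $X_j$, and the box is deterministic. By (D1), Lemma A.3 and (16), the unconditional probability of (19) is at most $C\delta^{q+1-M}N^{-M}$. There are at most $MN^M$ pairs $(\mathcal I,j)$, so the probability that any of them satisfies (19) is at most $C\delta$. Letting $\delta\to0$ proves $\underline{\mathrm{OPT}}_M=\Omega_p(N^{-\kappa})$.

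*Upper bound.* Define $z(y)=(y^1,\dots,y^q)/y^0$ for $y^0>0$. The coordinates of $Y$ are linearly independent, so $\mathcal A$ is either $\mathbb R^{q+1}$ or a hyperplane that misses the origin. The derivative of $z$ at $y$ has kernel $\mathbb Ry$. In both cases, therefore, $z|_{\mathcal A}$ is a submersion at $\mathbb EY$.

Let $\mathcal X_1$ be the part of $\mathcal X_0$ on which $\frac12\mathbb EY^0\le Y^0\le2\mathbb EY^0$. By (D2) and the submersion property, Lemma A.4 applies to $\xi=z(Y)$ with $\zeta_0=z(\mathbb EY)$. The desired target is $z(\Sigma)$, where $\Sigma=\sum_{n\le N}Y_n$. This target depends on the candidate points, so we first decouple them.

Take as candidates only the first $n_0=\lfloor\delta N\rfloor$ observations, where $0<\delta<1/2$. Let
$$\Sigma'=n_0\mathbb EY+\sum_{n>n_0}Y_n,$$
which is independent of the candidates. We use Prohorov's theorem in the form of [14, Thm. 2.5]: if a square-integrable law is at least a positive multiple of Lebesgue measure on some open set, then its standardized i.i.d. sums converge to the standard Gaussian in total variation.

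By (D2), this applies in the vector space $\mathcal A-\mathbb EY$. Shifting $\Sigma'$ by a vector $h$ in that space therefore changes its law by at most $o(1)+C|h|/\sqrt N$ in total variation, uniformly in $h$. Given the candidates, $\Sigma$ is such a shift, with $h=\sum_{n\le n_0}(Y_n-\mathbb EY)$ and $\mathbb E|h|\le C\sqrt{\delta N}$. Hence the laws of $(X_1,\dots,X_{n_0},\Sigma)$ and $(X_1,\dots,X_{n_0},\Sigma')$ differ by at most $C\sqrt\delta+o(1)$ in total variation.

We have $z(\Sigma')\to\zeta_0$ in probability. Apply Lemma A.4 conditionally on $\Sigma'$, with tolerances $A\epsilon_M,\epsilon_{M+1},\dots,\epsilon_q$ for a fixed $A\ge1$. Then replace $\Sigma'$ by $\Sigma$. By (16), with probability at least
$$1-C\sqrt\delta-\frac C{A\delta^M}-o(1),\tag{20}$$
there are convex weights $v$ on $M$ observations in $\mathcal X_1$ such that
$$\Big|\sum_nv_nz(Y_n)^i-z(\Sigma)^i\Big|\le A\epsilon_i\qquad(1\le i\le q).$$

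Set $w_n=v_n\Sigma^0/Y_n^0$ on these observations. With probability tending to one, $cN\le\Sigma^0\le CN$. Then
$$cN\le\sum_nw_n\le CN,\qquad D^0=0,\qquad |D^i|\le CAN\epsilon_i\quad(i\ge1).$$
By (17), $\Delta_w\le CAN^{-\kappa/2}$. Also $|g_w|\le|g|+\sqrt N\Delta_w=O_p(\sqrt N)$, so $w$ is $N$-confined with $b=O_p(1)$ by Lemma A.2. Inequality (6) gives
$$\overline{\mathrm{KL}}(w)=O_p(N^{-\kappa}+N^{1-k})=O_p(N^{-\kappa}).$$
Choosing $\delta$ small and then $A$ large makes (20) arbitrarily close to one. ∎

**Proof of Theorem 5.4.** Apply Lemma A.5 to $F$. With probability tending to one, $N^{-1}\sum_nF_n$ lies in the neighbourhood given by the lemma, and each $B_l$ contains at least $cN$ of the $F_n$. Each draw then hits any given $B_l$ with conditional probability at least $cc_1$. So the subsample hits all of them with conditional probability at least $1-C_2e^{-c_2M}$.

On this event, some $w\ge0$ supported on the subsample satisfies
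$$\sum_nw_nF_n=\sum_nF_n.$$
These weights have $\Delta_w=0$ and $g_w=g$. They are $N$-confined with $b=O_p(1)$, by case 1 of Lemma A.2. Part 1 follows from (6).

For part 2, choose $\delta>0$ with $\mathbb P(G^1\ge\delta R)>0$. This is possible because $G^1$ is centred and not almost surely zero. With probability at least $e^{-C_2M}-o(1)$, all $M$ sampled observations satisfy $G^1\ge\delta R$. By (4), every $w$ supported on the subsample then has $\gamma_w\ge\delta/2$, and (1) gives the bound.

If $M$ does not tend to infinity, it is bounded along a subsequence. Part 2 then shows that $\underline V$ is not bounded in probability. ∎

**Proof of Proposition 5.5.** In all three cases, differentiation under the integral gives a centred score whose covariance is the negative mean Hessian. This covariance is nonsingular.

*Part 1.* Here
$$\ell(x,\theta)=\frac{d+1}2\log\frac{1+|x|^2}{1+|x-\theta|^2}.$$
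All its $\theta$-derivatives are bounded, and $|\ell|\le C\log(2+|\theta|)$. So (B2) and the integral bound in (B3) hold with constant $R$ and $\psi=1$.

The potential is bounded above by the integrable function $C\log(1+|x|^2)$. It is continuous in $\theta$, has negative mean for $\theta\ne0$, and tends to $-\infty$ as $|\theta|\to\infty$. By monotone convergence, each point of the compact space $\{|\theta|\ge r\}\cup\{\infty\}$ has a neighbourhood on which the supremum of $\ell$, truncated below at a low enough level, has negative mean. A finite subcover supplies the $u_j$.

For $r\le1/4$, the set $\{|x|\le r/4\}$ is regular. Indeed, the Hessian is uniformly negative definite for $|x-\theta|\le1/2$, and $|x-\theta|\ge3r/4$ for $\theta\notin U$. The score $G(x)=(d+1)x/(1+|x|^2)$ is a local diffeomorphism at $0$, which gives (C2).

Finally, $\tilde R(x)\le C/(1+|x|)$, so
$$\mathrm{dist}(G(X),L)/\tilde R(X)\ge c\,\mathrm{dist}\big(X/\max\{1,|X|\},\,L\big).$$
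The law of $X/\max\{1,|X|\}$ is a mixture of a bounded density on the unit ball and the uniform law on the sphere. Lemma A.3 gives (C1).

*Part 2.* All derivatives are bounded, so (B2) holds with constant $R$. The covering argument of part 1, applied to the sphere $|\theta|=r$, gives functions $u_j$. Concavity gives $\ell(x,\theta)\le(|\theta|/r)\,\ell(x,r\theta/|\theta|)$ for $|\theta|>r$. Since $|\ell|\le C|\theta|$, condition (B3) holds with $\psi=|\theta|/r$.

If $M\le d$, there is a unit vector along which all $M$ potentials are nondecreasing, because any $d$ closed half-spaces through the origin of $\mathbb R^d$ share a nonzero vector. Let $B=\{|\theta|\le N^{-1/4}\}$. Comparing $B$ with $cN^{1/4}$ disjoint translates in that direction inside $U$ gives $\pi_w(B)\le CN^{-1/4}$. Since $\pi(B)\to1$ in probability, the affinity in (10) tends to zero uniformly in $w$. Hence $\underline{\mathrm{OPT}}_M\to\infty$ in probability.

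Conversely, Lemma A.5 and Carathéodory's theorem show that, almost surely, some $d+1$ observations of the infinite sequence carry convex weights $v$ with $g_v=0$. Any $d$ scores are linearly independent, so all these weights are positive. Thus $\ell_v$ has negative definite Hessian and is maximized at $0$. It follows that $\ell_v\le-c\psi$, for a random $c>0$ that does not depend on $N$. The weights $Nv$ are therefore $N$-confined with $b=O_p(1)$, and (5) gives bounded error.

*Part 3.* Take $R(x)=C(1+|x|^2)^{1/2}$, for which (B2) holds. Convexity of $K$, together with $\nabla K(0)=0$ and $\nabla^2K(0)\succ0$, gives $K(\phi)\ge c\min\{|\phi|,|\phi|^2\}$. Hence for each $r$ there is $\lambda$ such that
$$\psi:=\lambda K(\phi)\ge1+|\phi|+K(\phi)\qquad\text{on }U^c.$$
There, $|\ell|e^{-\psi}\le1+|x|$ and $\ell/\psi=x\cdot\phi/\psi-1/\lambda$. Let $(z_j)$ be a finite $\delta$-net of the unit ball. For small $\delta$, the functions $u_j(x)=x\cdot z_j+\delta|x|-1/\lambda$ verify (B3).

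A small ball about $x=0$ is regular, because $\ell-G\cdot\theta\le(C|x|-c)|\theta|^2$ on $U$ and $\ell\le(|x|-1/\lambda)\psi$ on $U^c$. The vector $Y$ is an affine function of $X$, and this function maps $\mathbb R^m$ onto $\mathcal A$. The lower bound on the density of $X$ therefore gives (D2).

The upper bound on the density says that $(1,X)/|(1,X)|$ has a bounded density on the sphere. So $\tau(1,X)/R$ has a bounded density with bounded support. The vector $\tau Y/R$ is its image under a linear map, which is surjective because the coordinates of $Y$ are linearly independent. This gives (D1). ∎
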